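# Learning Top Ratings in Noisy Elo Games: A $T^{4/5}$ Regret Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Elo games with additive Gaussian noise are used to test match schedulers that search for the top-rated player. The noise belongs to a pair of players, so rematches do not remove it, and guarantees for the Elo model do not apply. We determine the minimax regret of these games, measured in multidimensional Elo (mElo) ratings. For $n$ players, $T$ matches and noise level $\rho$ on the logit scale, it is
$$\sqrt{nT}+\min\{\rho T,\ \rho^{2/5}T^{4/5},\ n^{1/3}T^{2/3}\}$$
up to a factor $O(\log T)$. For constant noise and $n^{5/3}\le T\le n^{5/2}$, the rate is $T^{4/5}$, with no polynomial dependence on the number of players. Inside this range it is polynomially smaller than the worst-case rate for intransitive games and polynomially larger than the rate for Elo games. We also determine the price of not knowing $\rho$ when $n\gtrsim\log T$. It is at most logarithmic for $T\le n^3$ and grows polynomially afterwards.

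## 1 Introduction

This paper studies the cost of finding the top-rated player when the Elo model holds only up to random matchup effects. Yan et al. (2022) cast match scheduling as a dueling bandit problem in which each match costs the average rating deficit of its two participants. They state an $\tilde O(\sqrt T)$ regret bound for their scheduler MaxIn-Elo in the Elo model. Three of their test games, however, are Elo games with additive Gaussian noise. When a game does not fit the Elo model, they take the mElo ratings of Balduzzi et al. (2018) as the truth. We ask: *what is the best possible regret on such a game?*

Existing theory suggests two answers. Without noise, strong players can be ranked by playing one another, and the rate is $\sqrt{nT}$. In a general intransitive game, a rating is an average over the whole field. Every contender may then have to play many weak opponents, which gives the rate $n^{1/3}T^{2/3}$ known from Borda regret.

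Neither answer is correct in general, for the following reason. A group of $m$ contenders who play only one another can be rated to accuracy about $\rho/\sqrt m$. To reach accuracy $\varepsilon$, a group much larger than $\rho^2/\varepsilon^2$ needs no weak opponents. A smaller group needs about $1/\varepsilon^2$ expensive matches per member. The worst group therefore has intermediate size and costs $\rho^2/\varepsilon^4$. Balancing this against $\varepsilon T$ gives $\rho^{2/5}T^{4/5}$.

The obstacle to an upper bound is that the contenders are selected using the same noise that we wish to average. Our scheduler, Jury-mElo, handles this by routing every exploratory match through a small, growing set of judges.

We make three contributions. First, we give a scheduler with the regret displayed in the abstract. Second, we prove a matching lower bound, and show that its improvement over worst-case intransitivity is impossible for adversarial cyclic effects, even of rank two. Third, we find the price of adapting to an unknown noise level.

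## 2 Related Work

The mElo system (Balduzzi et al. 2018) uses the Hodge decomposition (Jiang et al. 2011) to separate ratings from cyclic effects. The test games of Yan et al. (2022) come from Czarnecki et al. (2020). Okahara, Nakagawa and Sugasawa (2026) put a prior on the cyclic part of the logit matrix for Bayesian inference. Groves and Branke (2020) study active top-$k$ selection experimentally in a randomly perturbed Thurstone model. We know of no minimax regret analysis for this kind of perturbation.

For dueling bandits governed by utilities, Ailon, Karnin and Joachims (2014) proposed letting two bandit algorithms spar. This approach gives $\tilde O(\sqrt{nT})$ regret; see Saha and Gaillard (2022). We use it when the noise is very small.

The closest bounds for intransitive games concern the Borda score, which averages winning probabilities where the mElo rating averages logits. Saha, Koren and Mansour (2021) established the rate $\tilde\Theta(n^{1/3}T^{2/3})$, and Wu et al. (2024) treated known pair features. Our lower bound borrows their division into good and bad players. Its new step is to hide a rating advantage inside the Gaussian noise, which limits how large the good group can be.

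Our scheduler uses phased elimination (Even-Dar, Mannor and Mansour 2006). It estimates logits by a variant of the harmonic-number estimator from inverse binomial sampling (DeGroot 1959; Mendo 2024). The principle that low regret on one class limits adaptation to another appears, for smoothness classes, in Locatelli and Carpentier (2018).

## 3 Methodology

### 3.1 Background

A *flow* is an antisymmetric $n\times n$ matrix, with inner product $\langle f,g\rangle=\sum_{x<y}f_{xy}g_{xy}$. A flow is *cyclic* if its rows sum to zero. The cyclic flows form the orthogonal complement of the gradients $(\operatorname{grad}r)_{xy}=r_x-r_y$.

A game is a flow $A$. Player $x$ beats $y$ with probability $\sigma(A_{xy})$, where $\sigma(a)=1/(1+e^{-a})$, independently across matches. Following the Hodge definition in Yan et al. (2022, Appendix A), the mElo ratings are the row means of $A$. Only their differences matter.

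Let $\xi$ be a flow with independent standard normal entries above the diagonal, and let $W$ be its orthogonal projection onto the cyclic flows. The *noisy Elo game* with ratings $r$ is
$$A=\operatorname{grad}r+\rho W. \tag{1}$$
The matrix $W$ is drawn once and is not observed. Model (1) is exactly the law of $\operatorname{grad}u+\rho\xi$ conditional on its mElo ratings, because the gradient and cyclic parts of $\xi$ are independent. Putting the noise on logits keeps all winning probabilities valid.

At round $t$ the scheduler selects $(x_t,y_t)\in[n]^2$ and observes the winner. As in Yan et al. (2022), $x_t=y_t$ is allowed, and the regret is
$$R(T)=\sum_{t=1}^T\frac{\Delta_{x_t}+\Delta_{y_t}}2,\qquad \Delta_x=\max_y r_y-r_x.$$
We use the following notation.

- $\mathcal R(r,\rho)$: the expectation of $R(T)$ over $W$, the outcomes and the scheduler's randomness.
- $x^*$: a fixed player of maximal rating.
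- $L=4\log T$, and $H_k=1+\frac12+\dots+\frac1k$.
- $\Phi(\rho)=\sqrt{nT}+\min\{\rho T,\rho^{2/5}T^{4/5},n^{1/3}T^{2/3}\}$.
- $\Lambda=\max\{1,(T/n^3)^{1/26},(T/n^7)^{1/18}\}$.
- $c,C,C_0,C_1,C_2$: positive universal constants, of which $c$ and $C$ may change between lines.

### 3.2 Jury-mElo Algorithm

In a *series* between $x$ and $y$, the pair plays until each side has won at least once. If the opening winning streak has length $k$, the score of $x$ is $H_k$ when the streak belongs to $x$, and $-H_k$ otherwise. When $x=y$, the two sides are the two seats. Lemma 1 shows that the score is unbiased for $A_{xy}$.

**Algorithm 1: Jury-mElo.**

*Input:* a noise bound $\bar\rho\in(0,1]$ and an accuracy $\varepsilon\in[1/T,1]$.

Start with survivors $S_1=[n]$ and judges $J_0=\emptyset$. For $\ell=1,\dots,\lceil\log_2(1/\varepsilon)\rceil$, set
$$\varepsilon_\ell=2^{-\ell},\qquad N_\ell=\lceil C_1L/\varepsilon_\ell^2\rceil,\qquad q_\ell=\lceil C_1\bar\rho^2L/\varepsilon_\ell^2\rceil,$$
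and perform four steps.

1. Let the panel $P_\ell$ consist of the first $q_\ell$ members of $S_\ell\setminus J_{\ell-1}$, or all of them if there are fewer. Put $J_\ell=J_{\ell-1}\cup P_\ell$.
2. Each $x\in S_\ell\cap J_\ell$ plays one series against each of the first $N_\ell$ entries of the list $1,\dots,n,1,\dots,n,\dots$. Let $\hat r_x$ be its average score.
3. Each $x\in S_\ell\setminus J_\ell$ plays $\lceil N_\ell/q_\ell\rceil$ series against each member of $P_\ell$. Let $\hat r_x$ be its average score plus $q_\ell^{-1}\sum_{y\in P_\ell}\hat r_y$.
4. Put $S_{\ell+1}=\{x\in S_\ell:\hat r_x\ge\max_{y\in S_\ell}\hat r_y-\varepsilon_\ell/2\}$.

After the last phase, one survivor plays itself. Play stops whenever $T$ matches have been completed.

**Algorithm overview.** Surviving judges are rated against the general field. These matches are expensive, but there are few judges. The other survivors play only the newest panel. These matches are cheap, since both sides are near the top. They also use pairs that have never met, because every earlier match involved an earlier judge.

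### 3.3 Small or Unknown Noise

*Sparring* runs two copies of EXP3. Each chooses one participant and is rewarded when that participant wins.

Given $\bar\rho$, the *tuned scheduler* runs Sparring if $\bar\rho<T^{-1/3}$. Otherwise it runs Algorithm 1 with $\varepsilon=\min\{1,L\Phi(\bar\rho)/T\}$.

If no noise bound is available, we estimate one from triangles, around which the ratings cancel.

**Algorithm 2: unknown noise.** Put $\rho_0=(\Lambda\sqrt{nT})^{-1/2}$ and $s=\lceil80\log T\rceil$.

1. Fix $s$ vertex-disjoint oriented triangles. Play $\lceil C_2/\rho_0^2\rceil$ series on each edge.
2. Let $\hat\kappa_j$ be the sum of the three average scores around triangle $j$. Let $\hat\rho$ be a median of $|\hat\kappa_1|,\dots,|\hat\kappa_s|$.
3. If $\hat\rho\le2\rho_0$, run Sparring. Otherwise run the tuned scheduler, with $\bar\rho$ the least integer power of two that is at least $\min\{1,3\hat\rho\}$.

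The scheduler in step 3 starts afresh with horizon parameter $T$. Play again stops after $T$ matches in total.

| Setting | Regret | At $T=n^2$, $\rho=1$ |
|---|---|---|
| Elo games | $\sqrt{nT}$ | $n^{3/2}$ |
| Arbitrary games, Borda regret (Saha et al. 2021) | $n^{1/3}T^{2/3}$ | $n^{5/3}$ |
| **Noisy Elo games (Theorem 1)** | $\Phi(\rho)$ | $n^{8/5}$ |

*Table 1: Minimax rates, ignoring logarithms. The horizon $T=n^2$ is about the length of a double round-robin.*

## 4 Regret Analysis

All results use the following assumption. Their proofs are in the Appendix.

**Assumption 1.** The integers $n$ and $T$ are known, $4\le n\le T$, $r\in[0,1]^n$ and $\rho\in[0,1]$. Any noise bound supplied to a scheduler satisfies $\rho\le\bar\rho\le1$.

**Lemma 1.** *A series with logit $a$ has expected length $1+2\cosh a$. Its score $Z$ satisfies $\mathbb EZ=a$ and $\mathbb Ee^{|Z-a|/2}\le8$. Consequently, for $N\ge L$ independent series with any fixed logits, the average score is within $C_0\sqrt{L/N}$ of the average logit with probability at least $1-2e^{-L}$.*

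We take $C_1=16(6+2C_0)^2$.

The entries of $W$ are correlated, so earlier matches reveal something even about pairs that have never met. The next lemma bounds this effect. Let $\mathcal G_\ell$ be generated by the outcomes of phases $1,\dots,\ell$ of Algorithm 1 and by the rows of $W$ indexed by $J_\ell$. The sets $S_\ell,P_\ell,J_\ell$ are $\mathcal G_{\ell-1}$-measurable. For the analysis we let every phase finish, even after time $T$; this can only add regret.

**Lemma 2.** *Given $\mathcal G_{\ell-1}$, the flow $W$ is Gaussian with covariance at most the identity. The event*
$$\mathcal B_\ell=\Big\{\big|\mathbb E[W_{xy}\mid\mathcal G_{\ell-1}]\big|\le2\sqrt{L/q_\ell}\ \text{ for all }x\in S_\ell\setminus J_\ell,\ y\in P_\ell\Big\}$$
*has probability at least $1-2n^2e^{-L}$.*

Thus the noise averages out over a new panel, although that panel was selected adaptively. This makes elimination safe.

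**Lemma 3.** *With probability at least $1-4/T$, every phase $\ell$ satisfies the following: $\mathcal B_\ell$ holds, $x^*\in S_{\ell+1}$, and $\Delta_x\le\varepsilon_\ell$ for all $x\in S_{\ell+1}$.*

**Lemma 4.** *Algorithm 1 satisfies*
$$\mathcal R(r,\rho)\le C\left[\varepsilon T+\frac{nL}{\varepsilon}+\frac L{\varepsilon^2}\min\Big\{n,\ L+\frac{\bar\rho^2L}{\varepsilon^2}\Big\}\right].$$

The three terms are the costs of the final commitment, of step 3 and of step 2. For small noise we use the standard sparring argument.

**Lemma 5.** *Sparring satisfies $\mathcal R(r,\rho)\le C(\sqrt{nT}+\rho T)\sqrt{\log n}$.*

For the lower bound, fix $2\le m\le n/2$ and $0<\varepsilon\le1/2$. Put
$$K=[m],\qquad r^0=\tfrac12\mathbf 1_K,\qquad r^i=r^0+\varepsilon e_i\quad(i\in K).$$
Call a match *outside* if some participant is not in $K$, and let $D$ be the number of outside matches. Under $r^0$ each of them costs at least $1/4$. The next lemma shows that a scheduler cannot safely avoid them.

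**Lemma 6.** *Let $\varepsilon\le\rho/(4\sqrt m)$. Suppose that under $(r^0,\rho)$ a scheduler has $D\le m/(10\varepsilon^2)$ with probability at least $3/4$. Then $\max_{i\in K}\mathcal R(r^i,\rho)\ge\varepsilon T/16$.*

These lemmas give our main result.

**Theorem 1.** *Every scheduler, even one that knows $\rho$, satisfies*
$$\sup_r\mathcal R(r,\rho)\ge c\,\Phi(\rho).$$
*The tuned scheduler satisfies*
$$\sup_r\mathcal R(r,\rho)\le C\,\Phi(\bar\rho)\log T.$$
*In particular, the minimax regret is $\Phi(\rho)$ up to a factor $O(\log T)$.*

The term $\rho^{2/5}T^{4/5}$ determines the rate when
$$\max\{\rho^{-3},\,n^{5/3}\rho^{-4/3}\}\le T\le n^{5/2}\rho^{-3}.$$
No argument based only on the size or rank of the cyclic part can give this rate.

**Proposition 1.** *For every scheduler there is a deterministic game on which its expected regret is at least $c\min\{\rho T,n^{1/3}T^{2/3}\}$. The game has ratings in $[0,1]$, and its cyclic part has rank at most two and entries in $[-\rho,\rho]$.*

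In particular, a worst-case $\tilde O(\sqrt T)$ guarantee for mElo rating regret is impossible already for mElo$_2$.

We now turn to unknown noise. A scheduler with low regret on Elo games plays too few weak opponents to detect a small perturbation.

**Lemma 7.** *Suppose that $\sup_r\mathcal R(r,0)\le U$, where $U\ge1$. At $\rho=1/(16\sqrt U)$, the same scheduler has $\sup_r\mathcal R(r,\rho)\ge\rho T/96$.*

**Theorem 2.** *Every scheduler that is not told $\rho$ satisfies*
$$\sup_{r,\rho}\frac{\mathcal R(r,\rho)}{\Phi(\rho)}\ge c\Lambda.$$
*If $n\ge250\log T$, Algorithm 2 satisfies $\mathcal R(r,\rho)\le C\Lambda\,\Phi(\rho)\log T$ for all $r$ and $\rho$.*

Note that $\Lambda=1$ exactly when $T\le n^3$. This includes the whole $T^{4/5}$ regime for constant noise and large $n$.

## 5 Discussions

Random matchup effects create a regime between utility regret and Borda regret. A large group of contenders can rate itself, while a small group is cheap to test against the field. Groups of about $\rho^2/\varepsilon^2$ players are the hardest, and they produce the exponent $4/5$.

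This work is theoretical and has two main limitations. First, the bounds differ by a logarithm, and we have not tracked their dependence on the rating range. Second, the cyclic part is an isotropic Gaussian flow. Random low-rank effects, generated by independent mElo feature vectors, have stronger correlations, and we leave their minimax regret open.

## References

- Ailon, N.; Karnin, Z.; and Joachims, T. 2014. Reducing dueling bandits to cardinal bandits. *ICML*.
- Balduzzi, D.; Tuyls, K.; Pérolat, J.; and Graepel, T. 2018. Re-evaluating evaluation. *NeurIPS*.
- Bubeck, S.; and Cesa-Bianchi, N. 2012. Regret analysis of stochastic and nonstochastic multi-armed bandit problems. arXiv:1204.5721.
- Czarnecki, W. M.; et al. 2020. Real world games look like spinning tops. *NeurIPS*.
- DeGroot, M. H. 1959. Unbiased sequential estimation for binomial populations. *Ann. Math. Statist.* 30:80–101.
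- Even-Dar, E.; Mannor, S.; and Mansour, Y. 2006. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR* 7.
- Groves, M.; and Branke, J. 2020. Exploiting transitivity for top-k selection with score-based dueling bandits. arXiv:2012.15637.
- Jiang, X.; Lim, L.-H.; Yao, Y.; and Ye, Y. 2011. Statistical ranking and combinatorial Hodge theory. *Math. Program.* 127.
- Locatelli, A.; and Carpentier, A. 2018. Adaptivity to smoothness in X-armed bandits. *COLT*.
- Mendo, L. 2024. Estimating odds and log odds with guaranteed accuracy. arXiv:2404.17705.
- Okahara, H.; Nakagawa, T.; and Sugasawa, S. 2026. The covariate-assisted Bayesian intransitive Bradley–Terry model via combinatorial Hodge theory. arXiv:2601.07158.
- Saha, A.; and Gaillard, P. 2022. Versatile dueling bandits: Best-of-both-world analyses for online learning from preferences. arXiv:2202.06694.
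- Saha, A.; Koren, T.; and Mansour, Y. 2021. Adversarial dueling bandits. *ICML*. arXiv:2010.14563.
- Wu, Y.; Jin, T.; Di, Q.; Lou, H.; Farnoud, F.; and Gu, Q. 2024. Borda regret minimization for generalized linear dueling bandits. *ICML*. arXiv:2303.08816.
- Yan, X.; Du, Y.; Ru, B.; Wang, J.; Zhang, H.; and Chen, X. 2022. Learning to identify top Elo ratings: A dueling bandits approach. *AAAI*. arXiv:2201.04480.

## Appendix: Proofs

We repeatedly use the following bound for Bernoulli laws, which follows from $\sigma'\le1/4$:
$$\mathrm{KL}\big(\sigma(a)\,\|\,\sigma(b)\big)\le(a-b)^2/8. \tag{2}$$

### A.1 Proofs of Lemmas

**Proof of Lemma 1.** Put $p=\sigma(a)$ and $p'=1-p$. The first $j$ matches are all wins with probability $p^j$, and all losses with probability $p'^j$. Hence the expected length is $1+\sum_{j\ge1}(p^j+p'^j)=1+2\cosh a$, and
$$\mathbb EZ=\sum_{j\ge1}\frac{p^j-p'^j}{j}=\log\frac p{p'}=a.$$
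Since $\log k\le H_k\le1+\log k$,
$$\mathbb Ee^{Z/2}\le\sqrt e\sum_{k\ge1}\sqrt k\,p^kp'+\sum_{k\ge1}k^{-1/2}p'^kp.$$
By Jensen's inequality for the geometric law, the first sum is at most $\sqrt{p/p'}=e^{a/2}$. The second is at most
$$p\int_0^\infty u^{-1/2}e^{-pu}\,du=\sqrt{\pi p}\le\sqrt\pi\,e^{a/2}.$$
Thus $\mathbb Ee^{(Z-a)/2}\le4$. Exchanging the players gives $\mathbb Ee^{-(Z-a)/2}\le4$. The last assertion is Bernstein's inequality for independent, uniformly sub-exponential variables. ∎

**Proof of Lemma 2.** We claim that the law of $W$ given $\mathcal G_j$ is the ordinary Gaussian conditional law given the rows in $J_j$, with $J_j$ treated as a fixed set. This follows by induction. Given $\mathcal G_{j-1}$, the set $J_j$ is fixed, so revealing its rows conditions on a fixed linear map. Every match in phase $j$ involves a member of $J_j$, so the outcomes give no further information about $W$. The covariance starts as an orthogonal projection and decreases under conditioning. This proves the first assertion.

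Next fix a set $J$, put $F=[n]\setminus J$, and take distinct $x,y\in F$. Define
$$Y=\frac1{|F|}\sum_{z\in F}(W_{xy}+W_{yz}+W_{zx})=\langle f,W\rangle.$$
Here $f$ is a combination of triangle flows inside $F$. It is cyclic, vanishes on pairs meeting $J$, and has $f_{xy}=1-2/|F|$. Since $W$ is standard Gaussian on the cyclic flows, $\operatorname{Cov}(Y,W_{uv})=f_{uv}$. So $Y$ is independent of the rows in $J$. The zero row sums also give
$$W_{xy}-Y=\frac1{|F|}\sum_{z\in J}(W_{yz}-W_{xz}),$$
which is determined by those rows. Therefore
$$\operatorname{Var}(W_{xy}\mid\text{rows in }J)=\operatorname{Var}Y=\operatorname{Cov}(Y,W_{xy})=1-\frac2{|F|}. \tag{3}$$

Now fix any pair $x\ne y$, and put
$$M_j=\mathbb E[W_{xy}\mid\mathcal G_j],\qquad v_j=\operatorname{Var}W_{xy}-\operatorname{Var}(W_{xy}\mid\mathcal G_j).$$
The number $v_j$ depends only on $J_j$, so it is $\mathcal G_{j-1}$-measurable. Given $\mathcal G_{j-1}$, the increment $M_j-M_{j-1}$ is centered Gaussian with variance $v_j-v_{j-1}$. Thus $\exp(\theta M_j-\theta^2v_j/2)$ has mean one for every real $\theta$. Markov's inequality, optimized over $\theta$, gives
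$$\mathbb P\Big(|M_{\ell-1}|>2\sqrt{L/q_\ell},\ \ v_{\ell-1}\le2/q_\ell\Big)\le2e^{-L}.$$
If $x\in S_\ell\setminus J_\ell$ and $y\in P_\ell$, then both lie outside $J_{\ell-1}$, and $n-|J_{\ell-1}|>q_\ell$. By (3), $v_{\ell-1}\le2/q_\ell$. A union bound over pairs finishes the proof. ∎

**Proof of Lemma 3.** Fix a phase and write $N=N_\ell$, $q=q_\ell$ and $b=N\bmod n$. For each player $x$, each of the following statements fails with probability at most $2e^{-L}$.

1. If $x\in S_\ell$, its average score is within $C_0\sqrt{L/N}$ of the corresponding average logit. This is Lemma 1, conditional on $W$ and the earlier phases.
2. $|\sum_{y\le b}W_{xy}|\le\sqrt{2NL}$. This fixed sum is centered Gaussian with variance at most $b\le N$.
3. If $x\in S_\ell\setminus J_\ell$, then $q^{-1}\sum_{y\in P_\ell}W_{xy}$ is within $\sqrt{2L/q}$ of its mean given $\mathcal G_{\ell-1}$. By Lemma 2, it is conditionally Gaussian with variance at most $1/q$.

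There are at most $T$ phases. So these statements and all the events $\mathcal B_\ell$ hold together, except with probability $T(6n+2n^2)e^{-L}\le4/T$.

Let $c_\ell$ be the average rating of the opponent list in step 2. Each complete pass through $[n]$ contributes zero total cyclic noise. Statements 1 and 2 therefore give, for every surviving judge $x$,
$$|\hat r_x-r_x+c_\ell|\le(C_0+2)\sqrt{L/N}.$$
Any other survivor inherits the panel's average error. It also has its own score error and the term $\rho q^{-1}\sum_{y\in P_\ell}W_{xy}$. By statement 3 and $\mathcal B_\ell$, this term is at most $4\rho\sqrt{L/q}$ in absolute value. Hence every $x\in S_\ell$ satisfies
$$|\hat r_x-r_x+c_\ell|\le\frac{(2C_0+6)\varepsilon_\ell}{\sqrt{C_1}}=\frac{\varepsilon_\ell}4.$$
Inductively, step 4 retains $x^*$ and removes every player with $\Delta_x>\varepsilon_\ell$. ∎

**Proof of Lemma 4.** Since $R(T)\le T$, failure of the event in Lemma 3 contributes at most $4\le4\varepsilon T$. On that event, the final commitment costs at most $\varepsilon T$.

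*Cost of step 3.* On the same event, every player in $S_\ell$ has gap at most $2\varepsilon_\ell$. Since $q_\ell\le N_\ell$, the step uses at most $2nN_\ell$ series. On the $\mathcal G_{\ell-1}$-measurable event $\mathcal B_\ell$, each logit used is conditionally Gaussian with mean in $[-2,2]$ and variance at most one. By Lemma 1, each series then has conditional expected length at most $C$. The expected contribution of all phases is at most
$$C\sum_\ell nN_\ell\varepsilon_\ell\le CnL/\varepsilon.$$

*Cost of step 2.* Each match costs at most one. There are at most $L$ phases, so the number of judges never exceeds
$$Q=\min\Big\{n,\sum_\ell q_\ell\Big\}\le C\min\{n,\ L+\bar\rho^2L/\varepsilon^2\}.$$
We must allow for the possibility that selection favors judges whose series are long. Fix a phase, write $N=N_\ell$, and let $k_y\le\lceil N/n\rceil$ be the multiplicity of $y$ in the opponent list. For every $x\in[n]$, define
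$$X_x=\sum_yk_y(1+2\cosh A_{xy}).$$
Given $W$ and the earlier phases, the expected length of step 2 is at most $\sum_{x\in J_\ell}X_x$. We have $\mathbb EX_x\le CN$. The Gaussian Poincaré inequality gives
$$\operatorname{Var}X_x\le4\rho^2\sum_{y\ne x}k_y^2\,\mathbb E\sinh^2A_{xy}\le CN\lceil N/n\rceil.$$
Applying $u\le N+u^2/N$ to $u=X_x-\mathbb EX_x$, we obtain
$$\mathbb E\sum_{x\in J_\ell}X_x\le CQN+\frac1N\sum_{x=1}^n\operatorname{Var}X_x\le C(QN+n).$$
The sum over phases is at most $C(QL/\varepsilon^2+nL)$. Adding the contributions proves the lemma. ∎

**Proof of Lemma 5.** For rewards in $[0,1]$, EXP3 has expected regret at most $\sqrt{2nT\log n}$ against each fixed arm, including against an adaptive adversary (Bubeck and Cesa-Bianchi 2012, Theorem 3.1). Condition on $W$ and apply this to both copies with comparator $x^*$. Their rewards sum to one, so
$$\mathbb E\sum_t\big[\sigma(A_{x^*x_t})+\sigma(A_{x^*y_t})-1\big]\le2\sqrt{2nT\log n}.$$
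For $\Delta\in[0,1]$ we have $\sigma(\Delta)\ge1/2+\Delta/5$. Thus
$$\sigma(A_{x^*y})\ge\frac12+\frac{\Delta_y}5-\frac\rho4\max_z|W_{x^*z}|.$$
The lemma follows from $\mathbb E\max_z|W_{x^*z}|\le\sqrt{2\log(2n)}$. ∎

**Proof of Lemma 6.** For $i\in K$, define a flow $h^i$ by
$$h^i_{iy}=-1,\qquad h^i_{iw}=\frac{m-1}{n-m},\qquad h^i_{yw}=-\frac1{n-m}\qquad(y\in K\setminus\{i\},\ w\notin K).$$
Extend it antisymmetrically, and set the remaining entries to zero. Every row sums to zero, and
$$\|h^i\|^2=(m-1)\Big(1+\frac m{n-m}\Big)\le2m.$$
The flow $g^i=\operatorname{grad}e_i+h^i$ vanishes unless exactly one player of the pair is in $K$. On such a pair,
$$\sum_{i\in K}(g^i_{xy})^2\le4+\frac{m-1}{(n-m)^2}\le5. \tag{4}$$
Under $r^i$, the game can be written as
$$A=\operatorname{grad}r^0+\rho W^i+\varepsilon g^i,\qquad W^i=W-\varepsilon h^i/\rho.$$
Because $h^i$ is cyclic, the KL divergence between the laws of $W$ and $W^i$ is $\varepsilon^2\|h^i\|^2/(2\rho^2)\le1/16$.

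Put $d=m/(10\varepsilon^2)$. Abort the experiment just before any match that would bring the number of outside matches above $d$. Let $\mathbb P_0$ be the joint law of $W$ and the resulting transcript under $r^0$. Let $\mathbb P_i$ be the joint law of $W^i$ and the transcript under $r^i$. The chain rule, (2) and (4) give
$$\frac1m\sum_{i\in K}\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le\frac1{16}+\frac{5\varepsilon^2d}{8m}=\frac18. \tag{5}$$
By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/4$.

Let $T_i=\frac12\sum_t(\mathbf 1\{x_t=i\}+\mathbf 1\{y_t=i\})$. Let $E_i$ be the event that the experiment is not aborted and $T_i\le T/2$. At most one player has $T_i>T/2$, so
$$\frac1m\sum_i\mathbb P_0(E_i)\ge\frac34\Big(1-\frac1m\Big)\ge\frac38.$$
Hence $\mathbb P_i(E_i)\ge1/8$ for some $i$. Under $r^i$, every other player has gap at least $\varepsilon$. On $E_i$, the regret is therefore at least $\varepsilon(T-T_i)\ge\varepsilon T/2$. ∎

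**Proof of Lemma 7.** Take $m=2$ and $\varepsilon=\rho/6\le\rho/(4\sqrt2)$. Since $m/(10\varepsilon^2)\ge32U$, Lemma 6 applies once we show that $\mathbb P(D>32U)\le1/4$ under $(r^0,\rho)$.

Consider the following reference experiment. Draw $W$, and let $\mathcal E=\{|\rho W_{12}|\le1/2\}$. Put $a=\rho W_{12}\mathbf 1_{\mathcal E}$, and run the scheduler on the *noiseless* game with ratings $r^0+ae_1\in[0,1]^n$. Outside matches still cost at least $1/4$. Hence in this experiment
$$\mathbb E[D\mid W]\le4U,\qquad\mathbb P(D>32U)\le1/8.$$

Couple it with the game $(r^0,\rho)$ through the same $W$. The logits differ by $\delta=\rho W-a\operatorname{grad}e_1$. On $\mathcal E$, this vanishes for matches within $K$. All off-diagonal entries of $W$ have the same variance, so $|\mathbb E[W_{xy}\mid W_{12}]|\le|W_{12}|$. It follows that
$$\mathbb E[\delta_{xy}^2\mid W_{12}]\le\rho^2(1+4W_{12}^2).$$
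Let $k(W)$ be the KL divergence of the reference transcript law relative to the noisy one, given $W$. The reference transcript depends on $W$ only through $W_{12}$. The chain rule and (2) therefore give
$$\mathbb E[\mathbf 1_{\mathcal E}\,k(W)]\le\frac{4U\rho^2}{8}\,\mathbb E(1+4W_{12}^2)\le\frac5{512}.$$
Also $\mathbb P(\mathcal E^c)\le4\rho^2\le1/64$. The two transcript laws thus have total variation distance at most $1/64+\sqrt{5/1024}<1/8$, which proves the required bound. ∎

### A.2 Proofs of Theorem 1 and Proposition 1

**Proof of Theorem 1.** *Upper bound.* Write $\Phi=\Phi(\bar\rho)$. If $\bar\rho<T^{-1/3}$, then $\Phi=\sqrt{nT}+\bar\rho T$, and Lemma 5 applies.

Otherwise $\bar\rho T\ge\bar\rho^{2/5}T^{4/5}\ge T^{2/3}$. If $L\Phi\ge T$, the claim is trivial, so assume $\varepsilon=L\Phi/T<1$. The first two terms of Lemma 4 are $L\Phi$ and $nT/\Phi\le\Phi$. If $\Phi\ge n^{1/3}T^{2/3}$, the third term is at most $nT^2/\Phi^2\le\Phi$. If not, then $\Phi\ge\bar\rho^{2/5}T^{4/5}$, and the third term is at most
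$$\frac{L^2}{\varepsilon^2}+\frac{\bar\rho^2L^2}{\varepsilon^4}\le\frac{T^2}{\Phi^2}+\frac{\bar\rho^2T^4}{\Phi^4}\le2\Phi.$$

*Lower bound, first term.* We use the usual bandit argument. Compare the ratings $0$ and $\varepsilon e_i$, for $i\in[n]$, using the same $W$ and $\varepsilon=\frac12\sqrt{n/T}$. With $T_i$ as above, (2) bounds the $i$-th divergence by $\varepsilon^2\mathbb E_0T_i/4$. The average divergence is at most $1/16$. Pinsker's inequality gives
$$\frac1n\sum_i\mathbb E_iT_i\le\frac Tn+\frac T4\le\frac T2.$$
Thus $\sup_r\mathcal R(r,\rho)\ge\sqrt{nT}/4$.

*Lower bound, second term.* For $\rho>0$, put
$$\psi=\min\{\rho,(\rho^2/T)^{1/5},(n/T)^{1/3}\},\qquad\varepsilon=\psi/8,\qquad m=\big\lfloor\min\{n/2,\,4\rho^2/\psi^2\}\big\rfloor.$$
Then $m\ge2$ and $\varepsilon\le\rho/(4\sqrt m)$. Since $n\ge\psi^3T$ and $\rho^2\ge\psi^5T$, we also have $m\ge\psi^3T/4$.

If the hypothesis on $D$ in Lemma 6 fails, then $\mathcal R(r^0,\rho)\ge\frac14\mathbb ED\ge m/(160\varepsilon^2)$. Otherwise that lemma applies. In either case,
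$$\sup_r\mathcal R(r,\rho)\ge\min\Big\{\frac m{160\varepsilon^2},\frac{\varepsilon T}{16}\Big\}\ge\frac{\psi T}{128}. \tag{6}$$
Finally, $\Phi(\rho)=\sqrt{nT}+\psi T$. ∎

**Proof of Proposition 1.** Assume $\rho>0$, and take $m=\lfloor n/2\rfloor$ and $\varepsilon=\frac12\min\{\rho,(n/T)^{1/3}\}$. Consider the games
$$A^0=\operatorname{grad}r^0,\qquad A^i=\operatorname{grad}r^i+\varepsilon h^i=A^0+\varepsilon g^i.$$
The flow $h^i$ has entries in $[-1,1]$. It is constant on the blocks of a three-part partition. Its rank is therefore that of an antisymmetric $3\times3$ matrix, which is at most two.

Repeat the proof of Lemma 6 for these games. There is no Gaussian shift, so (5) holds without the restriction $\varepsilon\le\rho/(4\sqrt m)$. As in (6), one of the games has regret at least $\min\{m/(160\varepsilon^2),\varepsilon T/16\}\ge c\varepsilon T$. ∎

### A.3 Proof of Theorem 2

*Lower bound.* Let $\lambda=\sup_{r,\rho}\mathcal R(r,\rho)/\Phi(\rho)$. The preceding proof at $\rho=0$ gives $\lambda\ge1/4$, so $U=\lambda\sqrt{nT}\ge1$. At $\rho=1/(16\sqrt U)$, Lemma 7 gives
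$$\frac{\rho T}{96}\le U+\lambda\min\{\rho^{2/5}T^{4/5},\,n^{1/3}T^{2/3}\}.$$

If $U\ge\rho T/192$, then $U\ge cT^{2/3}$, so $\lambda\ge c(T/n^3)^{1/6}$. This suffices because $\Lambda\le\max\{1,(T/n^3)^{1/6}\}$.

Otherwise $\lambda\ge c\rho^{3/5}T^{1/5}$ and $\lambda\ge c\rho(T/n)^{1/3}$. Substituting $\rho=\lambda^{-1/2}(nT)^{-1/4}/16$ yields
$$\lambda^{13/10}\ge c\,(T/n^3)^{1/20},\qquad\lambda^{3/2}\ge c\,(T/n^7)^{1/12}.$$
Together with $\lambda\ge1/4$, these imply $\lambda\ge c\Lambda$.

*Upper bound.* The condition $n\ge250\log T$ ensures that the triangles exist. Their edges are fixed, so each series has expected length at most $C$. Step 1 therefore costs at most $Cs/\rho_0^2\le C\Lambda\sqrt{nT}\log T$ in expectation.

Let $\kappa_j$ be the sum of $A$ around triangle $j$. Gradients sum to zero around a triangle, so $\kappa_j$ is also the sum of $\rho\xi$ there. The $\kappa_j$ are thus independent $N(0,3\rho^2)$ variables, and
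$$\mathbb P\big(|\kappa_j|\notin[\rho/2,3\rho]\big)\le0.32.$$
Given $W$, the errors $\hat\kappa_j-\kappa_j$ are independent. For large enough $C_2$, Lemma 1 and Chebyshev's inequality show that each exceeds $\rho_0$ in absolute value with conditional probability at most $0.02$.

Apply Hoeffding's inequality to the two kinds of failure separately. Except with probability $2e^{-2(0.08)^2s}\le2/T$, they affect fewer than $0.4s$ and $0.1s$ triangles respectively. In that case,
$$\rho/2-\rho_0\le\hat\rho\le3\rho+\rho_0. \tag{7}$$
Failure of (7) contributes at most two to the expected regret.

The choice in step 3 depends on $W$. However, regret is nonnegative, and the selected scheduler starts afresh. Its expected contribution on (7) is therefore at most the sum of the unconditional regrets of all schedulers that can be selected on (7).

Sparring can be selected only if $\rho\le6\rho_0$. The definitions of $\rho_0$ and $\Lambda$ give
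$$\rho_0^{3/5}T^{1/5}=\Lambda^{-3/10}(T/n^3)^{1/20}\le\Lambda,\qquad\rho_0(T/n)^{1/3}=\Lambda^{-1/2}(T/n^7)^{1/12}\le\Lambda.$$
For such $\rho$, it follows that
$$\rho T\le\Phi(\rho)\max\{1,\ \rho^{3/5}T^{1/5},\ \rho(T/n)^{1/3}\}\le6\Lambda\,\Phi(\rho).$$
By Lemma 5, Sparring contributes at most $C\Lambda\Phi(\rho)\log T$.

If instead $\hat\rho>2\rho_0$, then (7) gives $\rho\le3\hat\rho$ and $\hat\rho\le6\rho$. Hence $\rho\le\bar\rho\le\min\{1,36\rho\}$, which allows at most six values of $\bar\rho$. By Theorem 1, each contributes at most $C\Phi(\bar\rho)\log T\le36C\Phi(\rho)\log T$. Summing the contributions completes the proof. ∎
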